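\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\as}{\mathit{as}}
\newcommand{\bs}{\mathit{bs}}
\newcommand{\cs}{\mathit{cs}}
\newcommand{\ds}{\mathit{ds}}
\newcommand{\app}{\mathbin{@}}
\newcommand{\act}{\cdot}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\wild}{{\ast}}
\newcommand{\Bind}{\mathit{Bind}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\set}{set}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\occ}{occ}
\DeclareMathOperator{\pv}{par}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Code}{Code}
\DeclareMathOperator{\Std}{Std}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\mask}{mask}
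\DeclareMathOperator{\nf}{nf}

\title{General Bindings and Cyclic Codes:\\
The Binding Modes on Long Lists of Distinct Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal Isabelle has three modes for binding several atoms at once. Their
definitions of alpha-equivalence differ in a single condition, which compares
the two collections of binders. We ask which other comparisons could stand in
this place. By a binding mode we mean an equivariant equivalence relation on
lists of distinct atoms of one sort that is compatible with appending. We prove
that, on all sufficiently long lists, every mode other than equality keeps a
fixed number of binders in place at each end and is otherwise governed either
by the length of the list modulo a number or by a binary cyclic code. All
moduli and all cyclic codes occur. It follows that every mode has a finite set
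of axioms, and that alpha-equivalence of terms with ordered arguments is
decidable in polynomial time, even when the axioms are part of the input. The
restrictions matter. With two sorts, or with repeated atoms, alpha-equivalence
can be undecidable. If the axioms are allowed to test whether binders are
vacuous, then comparing two abstractions over lists of atoms is
PSPACE-complete.
\end{abstract}

\section{Introduction}

When a term-constructor binds several variables, one has to decide which
features of the binders are significant. In their extension of Nominal
Isabelle, Urban and Kaliszyk \cite{UK} offer three choices, called binding
modes. In each of them a pair $(\as,x)$, consisting of binders and a body, is
alpha-equivalent to $(\bs,y)$ if both have the same free atoms and some
permutation $\pi$ fixes these atoms, takes $x$ to $y$ and satisfies one last
condition. Only this condition depends on the mode:
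\begin{equation}\label{three}
\begin{array}{ll}
\textit{list}: & \pi\act\as=\bs\\
\textit{set}:  & \set(\pi\act\as)=\set\bs\\
\textit{set+}: & \text{no condition.}
\end{array}
\end{equation}

Other choices come to mind easily. In a recursive definition that binds a
function name and then some unordered parameters, every binder except the first
may be moved. In an integral $\int e\;dx_1\wedge\dots\wedge dx_n$ only the even
reorderings of the variables preserve the orientation. These two conventions
are expressed by the laws
\[
[f,a,b]\sim[f,b,a] \qquad\qquad [a,b,c]\sim[b,c,a].
\]
Lists of binders are built by appending smaller ones, for example when the
variables of a pattern are collected. We therefore want to be able to use a law
anywhere inside a longer list. The effects of this are not obvious. The law
\begin{equation}\label{pairs}
[a,b,c,d]\sim[b,a,d,c]
\end{equation}
produces only some of the even reorderings of six binders, but all of them for
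seven or more. As a second example, take the law for lists of length eleven
that performs simultaneously the three exchanges of positions
\begin{equation}\label{hamming}
(1\;\,8)\,(2\;\,9)\,(4\;\,11).
\end{equation}
On a long list it permits a reordering exactly when all positions are preserved
modulo $7$ and the parities of the seven resulting permutations form a word of
the Hamming code.

Urban and Kaliszyk remark at the end of their paper that further modes might be
useful. Our question is: \emph{what are all of them?} We consider lists of
distinct atoms of one sort, and allow in \eqref{three} any condition
$\pi\act\as\sim\bs$ where $\sim$ is an equivariant equivalence relation
compatible with appending. On lists of one fixed length every permutation group
can appear, so a useful answer has to disregard finitely many lengths. Once
this is done the answer is short, and the example \eqref{hamming} turns out to
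be typical.\medskip

\noindent
{\bf Contributions:} We show that every mode agrees on all sufficiently long
lists with exactly one of the following (Theorem~\ref{classification}):
\begin{itemize}
\item equality;
\item $\Len(l,r,p)$, which compares the first $l$ binders, the last $r$ binders
and the length modulo $p$;
\item $\Code(l,r,d,C)$, which permits the reorderings that fix the first $l$
and the last $r$ positions, preserve positions modulo $d$, and have their $d$
parities in the binary cyclic code $C$.
\end{itemize}
If the mode is generated by laws of length at most $k$, then length $3k$ is
long enough. In the third case $2k+d-2$ is long enough, and for every $d$ there
is a law for which this bound is attained. From the classification we deduce
that every mode is finitely generated (Corollary~\ref{finite}), and we obtain
one polynomial-time algorithm for the alpha-equivalences of all modes
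(Theorem~\ref{ptime}). Finally, we show in Section~\ref{sec:limits} what
happens when laws may inspect the body through freshness conditions, when there
are two sorts, and when atoms may be repeated.

\section{A Short Review of the Tools}

We use the notation of \cite{UK}; the underlying theory can be found in
\cite{Pitts}. There is a countably infinite set of atoms $a,b,c,\ldots$, all of
the same sort. Finite permutations of atoms, written $\pi$, act on objects by
$\pi\act x$. All objects are assumed to have a finite support, written
$\supp x$, and an atom outside $\supp x$ is \emph{fresh} for $x$. The object
$\pi\act x$ depends only on the restriction of $\pi$ to $\supp x$. A relation is
\emph{equivariant} if it is preserved by every $\pi$.

A \emph{dlist} is a finite list of distinct atoms. We write $|\as|$ for the
length of $\as$, $\set\as$ for its set of entries and $\app$ for appending. The
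entries of $\as$ are $a_1,a_2,\ldots$, and similarly for $\bs$. Any two dlists
of the same length are renamings of each other.

We need three classical results. A word $w$ has \emph{period} $e$ if
$w_i=w_{i+e}$ whenever both letters exist.

\begin{prop}[Fine and Wilf \cite{FineWilf}]\label{finewilf}
If a word of length at least $e_1+e_2-\gcd(e_1,e_2)$ has the periods $e_1$ and
$e_2$, then it has the period $\gcd(e_1,e_2)$.
\end{prop}

\noindent
We combine it with two observations. If a word has period $e_1$, and a factor of
length at least $e_1$ has a period $e$ dividing $e_1$, then the whole word has
period $e$. If two factors of period $e$ overlap in at least $e$ positions, then
their union has period $e$.

\begin{prop}\label{jordan}\mbox{}\\
(i) If $x$ is the only point moved by both of the permutations $\alpha$ and
$\beta$, then their commutator is a $3$-cycle that moves $x$.\\
(ii) A $2$-transitive group on a finite set $T$ that contains a $3$-cycle
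contains the alternating group $\Alt(T)$.
\end{prop}

\noindent
The first part is the identity
$\alpha\beta\alpha^{-1}\beta^{-1}=(\alpha x\;\,\beta x)(x\;\,\beta x)$. The
second is a case of Jordan's theorem on primitive groups
\cite[Section 3.3]{DixonMortimer}.

\begin{prop}[Sims; Furst, Hopcroft and Luks \cite{FHL,Seress}]\label{sims}
Given generators for a permutation group on a finite set and a partial
injection $g$ on this set, one can decide in polynomial time whether some
element of the group extends $g$.
\end{prop}

\noindent
This is done by computing a stabiliser chain whose base starts with the domain
of $g$.

\section{Binding Modes and their Abstractions}

A \emph{law} is a pair $(\as,\bs)$ of dlists. Its \emph{length} is the larger
of $|\as|$ and $|\bs|$, and it is \emph{trivial} if $\as=\bs$. A \emph{padding}
of it is a law $(\cs\app\as\app\ds,\;\cs\app\bs\app\ds)$. Both sides must again
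be dlists, so the added atoms occur in neither $\as$ nor $\bs$.

\begin{defi}[Binding Modes]
A \emph{binding mode}, or just \emph{mode}, is an equivariant equivalence
relation $\sim$ on dlists that is closed under padding.
\end{defi}

\begin{defi}[Alpha-Equivalence for a Mode]\label{alpha}
Let $\fa$ be a free-atom function and $R$ a relation on bodies. We write
$(\as,x)\approx_\sim^{R,\fa}(\bs,y)$ if for some $\pi$
\[
\begin{array}{rl}
\textit{(i)}   & \fa x-\set\as=\fa y-\set\bs\\
\textit{(ii)}  & \pi\text{ fixes every atom in }\fa x-\set\as\\
\textit{(iii)} & (\pi\act x)\;R\;y\\
\textit{(iv)}  & \pi\act\as\sim\bs.
\end{array}
\]
We omit the superscripts if $R$ is equality and $\fa$ is $\supp$.
\end{defi}

\noindent
The first three conditions are those of \cite[Section 3]{UK}. Taking for $\sim$
equality, equality of the underlying sets, or the universal relation gives the
three definitions of that paper, with the list mode restricted to dlists. The
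basic facts proved there hold for every mode, by the same arguments.

\begin{lem}\label{support}
The relation $\approx_\sim$ is an equivariant equivalence relation. The class
$[\as]_\sim.x$ of a pair $(\as,x)$ has the support $\supp x-\set\as$.
\end{lem}

\begin{proof}
Reflexivity, symmetry and transitivity are witnessed by the identity,
$\pi^{-1}$ and $\pi_2\pi_1$. For \textit{(iv)} note that $\pi\act\as\sim\bs$
implies $\pi^{-1}\act\bs\sim\as$, and that
$\pi_2\pi_1\act\as\sim\pi_2\act\bs\sim\cs$. Equivariance follows by conjugating
the witness. Let $F=\supp x-\set\as$. A swapping of two atoms outside $F$
witnesses that $(\as,x)$ is equivalent to its image under this swapping, so $F$
supports the class. By \textit{(i)}, the finite set $F$ is the value of an
equivariant function of the class, so it is contained in the support.
\end{proof}

The bodies influence condition \textit{(iv)} only by saying which binders must
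correspond to each other. Let $g$ be a partial injection from $\{1,\dots,m\}$
to $\{1,\dots,n\}$. We say $\sim$ \emph{admits} $(m,n,g)$ if it contains a law
whose sides have lengths $m$ and $n$ and in which entry $i$ on the left equals
entry $g(i)$ on the right, whenever $g(i)$ is defined.

\begin{lem}\label{admits}
Let $\as$ and $\bs$ be dlists of lengths $m$ and $n$, and let $F$ be a finite
set of atoms occurring in neither. Then $\sim$ admits $(m,n,g)$ if and only if
there is a $\pi$ that fixes all atoms in $F$ and satisfies $\pi\act\as\sim\bs$
and $\pi\act a_i=b_{g(i)}$ for all $i$ in the domain of $g$.
\end{lem}

\begin{proof}
Given $\pi$, use the law $(\pi\act\as,\bs)$. Conversely, a law that shows the
triple is admitted can be renamed to have the form $(\cs,\bs)$ with $\cs$
avoiding $F$. Let $\pi$ fix $F$ and send $\as$ to $\cs$.
\end{proof}

\noindent
Suppose $\pi$ satisfies \textit{(i)}--\textit{(iii)} for $\approx_\sim$. It maps
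the binders that occur in $\supp x$ onto those that occur in $\supp y$, and so
defines a partial injection $g$ between their positions. By the lemma, $\pi$
can be changed outside $\supp x$ to satisfy \textit{(iv)} exactly when
$(|\as|,|\bs|,g)$ is admitted. Moreover, we can force any given $g$ by taking
for $x$ the list of the $a_i$ with $i$ in its domain, and for $y$ the list of
the corresponding $b_{g(i)}$. So $\approx_\sim$ and the admitted triples
determine each other.

\section{Specifying Binding Modes}

One way to specify a mode is to give a set $E$ of laws. A \emph{step} of $E$ is
a padding of a renamed law from $E$, read in either direction. We write
$\gen{E}$ for the relation of being connected by a chain of steps. This is the
least mode containing $E$. Only closure under padding needs an argument: rename
the atoms that occur in a chain but in neither of its ends so that they avoid
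the padding, and then pad every step.

The other way is to name some invariants. We say two dlists have the \emph{same
$(l,r)$-ends} if their first $l$ entries form the same list, and so do their
last $r$ entries. (If a list has too few entries, we take the whole list.) This
relation is a mode.

A law is \emph{balanced} if $\set\as=\set\bs$. Up to renaming, such a law is
determined by its \emph{permutation} $\sigma$, given by $a_i=b_{\sigma(i)}$. If
$\sigma(i)\equiv i \pmod d$ for all $i$, then $\sigma$ permutes each residue
class modulo $d$. The parities of these $d$ permutations form a vector
\[
\pv\sigma\in\FF^{\,\mathbb{Z}/d},
\]
and $\pv$ is a group homomorphism. Padding with $s$ atoms on the left rotates
the vector by $s$ places, while padding on the right does not change it. A
\emph{binary cyclic code} of length $d$ is a subspace of $\FF^{\,\mathbb{Z}/d}$
closed under rotation. Hence the following relations are modes.

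\begin{defi}[Standard Modes]
The \emph{standard modes} are equality and the following two families, where
$l,r,p\geq 0$, $d\geq1$, and $C$ is a binary cyclic code of length $d$.
\begin{itemize}
\item $\Len(l,r,p)$ relates $\as$ and $\bs$ if they have the same $(l,r)$-ends
and $|\as|\equiv|\bs|\pmod p$. For $p=0$ this means the lengths are equal.
\item $\Code(l,r,d,C)$ relates $\as$ and $\bs$ if they have the same
$(l,r)$-ends and form a balanced law whose permutation $\sigma$ preserves
residues modulo $d$ and satisfies $\pv\sigma\in C$.
\end{itemize}
\end{defi}

\noindent
The mode \textit{set} is $\Code(0,0,1,\FF)$ and \textit{set+} is $\Len(0,0,1)$.
The recursive definitions and the integrals from the Introduction use
$\Code(1,0,1,\FF)$ and $\Code(0,0,1,\{0\})$.

It is instructive to see what vacuous binders do in $\Code(0,0,d,C)$. Let $g$
be a partial injection on $\{1,\dots,n\}$ that preserves residues. On a residue
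class where $g$ is undefined at most once, it has a unique extension and thus a
definite parity. On any other class it has extensions of both parities. So two
vacuous binders in one class erase a coordinate, and $(n,n,g)$ is admitted
exactly when the remaining coordinates can be completed to a word of $C$.

To every set $E$ of laws we attach a standard mode $\Std(E)$. If all laws in $E$
are trivial, it is equality. Otherwise, take for each non-trivial law the length
of the longest common prefix of its sides, and let $l$ be the least of these
numbers. Define $r$ in the same way with suffixes. There are two cases:
\begin{itemize}
\item If some law is unbalanced, then $\Std(E)=\Len(l,r,p)$, where $p$ is the
greatest common divisor of the differences $|\as|-|\bs|$ for $(\as,\bs)\in E$.
\item If all laws are balanced, then $\Std(E)=\Code(l,r,d,C)$. Here $d$ is the
greatest common divisor of all $\sigma(i)-i$, and $C$ is spanned by the
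rotations of all $\pv\sigma$, with $\sigma$ ranging over the permutations of the
laws in $E$.
\end{itemize}
By construction $E\subseteq\Std(E)$, and therefore
\begin{equation}\label{sound}
\gen{E}\subseteq\Std(E).
\end{equation}
We say two modes \emph{agree from $N$ on} if they relate the same pairs of
dlists whose lengths are both at least $N$. They \emph{agree on long lists} if
this holds for some $N$. The central fact is that there are no invariants
beyond those recorded in $\Std(E)$.

\begin{thm}\label{main}
If all laws in $E$ have length at most $k$, then $\gen{E}$ and $\Std(E)$ agree
from $3k$ on. If $\Std(E)=\Code(l,r,d,C)$, they agree from $2k+d-2$ on.
\end{thm}

\noindent
There is nothing to show if all laws are trivial. The next two sections prove
the two remaining cases.

\section{Balanced Laws}

In this section $\Std(E)=\Code(l,r,d,C)$. Then $k\geq2$ and $d\leq k-1$, so it
suffices to prove the second bound in Theorem~\ref{main}.

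The permutations of the laws of length $n$ in $\gen{E}$ form a group $G_n$.
Those of $\Std(E)$ form a group $H_n\supseteq G_n$. Let $\Sigma$ be the set of
permutations of the steps of length exactly $k$. A law can be padded on one
side only, so the least point moved by a member of $\Sigma$ is $l+1$ and the
greatest is $k-r$. The displacements $\sigma(i)-i$ for $\sigma\in\Sigma$ have
greatest common divisor $d$. For $n\geq k$ the group $G_n$ contains the
\emph{shifts}
\[
\sigma^{+s}:\; i+s\mapsto\sigma(i)+s
\qquad(\sigma\in\Sigma,\;\;0\leq s\leq n-k),
\]
which fix all points outside $\{s+1,\dots,s+k\}$. We call the intersections of
$\{l+1,\dots,n-r\}$ with the residue classes modulo $d$ the \emph{tracks} for
length $n$. The group $H_n$ preserves each track and fixes all other points.

\begin{lem}\label{orbits}
If $n\geq 2k-2$, then $G_n$ is transitive on every track.
\end{lem}

\begin{proof}
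Let $m=n-k$, so that $m+1\geq k-1$. Let $w$ be the word of length $n$ whose
$i$-th letter is the $G_n$-orbit of $i$. Call a triple $(i,j,e)$ \emph{good} if
$1\leq i<j\leq k$, $1\leq e\leq j-i$, and the factor $w_i\dots w_{j+m}$ has
period $e$. If some $\sigma\in\Sigma$ sends one of the points $i<j$ to the other,
then its shifts give $w_{i+s}=w_{j+s}$ for $0\leq s\leq m$. This says that
$(i,j,j-i)$ is good.

The factors belonging to two good triples $(i_1,j_1,e_1)$ and $(i_2,j_2,e_2)$
overlap in
\[
\min(j_1,j_2)-\max(i_1,i_2)+m+1\;\geq\;(j_1-i_1)+(j_2-i_2)\;\geq\;e_1+e_2
\]
positions, because $m+1\geq\max(j_1,j_2)-\min(i_1,i_2)$. By
Proposition~\ref{finewilf} the overlap has period $e=\gcd(e_1,e_2)$. By the two
observations after that proposition, both factors and then their union have
period $e$. Hence $(\min(i_1,i_2),\max(j_1,j_2),e)$ is good. Merging in this way
all triples that come from $\Sigma$ shows that $(l+1,k-r,d)$ is good. So
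$w_{l+1}\dots w_{n-r}$ has period $d$, which is the claim.
\end{proof}

\noindent
A law may act on several tracks at the same time. The next lemma shows that the
tracks can nevertheless be moved separately.

\begin{lem}\label{alt}
If $n\geq 2k+d-2$, then for every track $T$ the group $G_n$ contains $\Alt(T)$,
acting trivially outside $T$.
\end{lem}

\begin{proof}
Choose $\sigma\in\Sigma$ different from the identity, and let $u$ and $v$ be the
least and greatest points it moves. For $0\leq s<d$ we have
$s+v-u\leq k+d-2\leq n-k$. So $\sigma^{+s}$ and $\sigma^{+(s+v-u)}$ are in
$G_n$, and the only point moved by both is $v+s$. By
Proposition~\ref{jordan}(i), $G_n$ contains a $3$-cycle moving $v+s$. Its three
points lie in one track, and $v+s$ runs through all residues. Thus $G_n$
contains a $3$-cycle $\tau$ whose points lie in $T$.

Let $l+j$ be the least element of $T$, where $1\leq j\leq d$. Since
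$n-j\geq 2k-2$, Lemma~\ref{orbits} applies to $G_{n-j}$. Padding with $j$ atoms
on the left turns $G_{n-j}$ into a subgroup of $G_n$ that fixes $l+j$ and is
transitive on $T-\{l+j\}$. As $G_n$ is transitive on $T$, it is $2$-transitive
on $T$. By Proposition~\ref{jordan}(ii), the group it induces on $T$ contains
$\Alt(T)$, and is therefore transitive on the three-element subsets of $T$.
Consequently every $3$-cycle within $T$ is conjugate in $G_n$ to $\tau$ or
$\tau^{-1}$. These $3$-cycles generate $\Alt(T)$.
\end{proof}

Now let $n\geq 2k+d-2$. The kernel of $\pv:H_n\to C$ is the product of the
groups $\Alt(T)$, which lies in $G_n$ by Lemma~\ref{alt}. Since $n-k\geq d-1$,
the shifts of each $\sigma\in\Sigma$ realise all rotations of $\pv\sigma$.
Therefore $\pv$ maps $G_n$ onto $C$. It follows that $G_n=H_n$, which proves
Theorem~\ref{main} for balanced laws.

The bound cannot be lowered in general. The reason is the exceptional behaviour
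of the law \eqref{pairs} on six binders.

\begin{prop}
For every $d\geq1$ there is a balanced law of length $k=3d+1$, with standard
mode $\Code(0,0,d,\{0\})$, such that $G_n\neq H_n$ for $n=2k+d-3$.
\end{prop}

\begin{proof}
Take the permutation $(1\;\;1+d)(1+2d\;\;1+3d)$. For $n=7d-1$ one of the tracks
is $\{d,2d,\dots,6d\}$. Numbering its points $1,\dots,6$, the steps act on it
trivially or as $(1\,2)(3\,4)$, $(2\,3)(4\,5)$ or $(3\,4)(5\,6)$. Each of these
preserves the family of ten triples
\[
123,\;124,\;135,\;146,\;156,\;236,\;245,\;256,\;345,\;346.
\]
The alternating group does not, since it is transitive on all twenty triples.
\end{proof}

\section{Unbalanced Laws}\label{sec:unbalanced}

An unbalanced law lets a mode forget the atom at some position. Given any mode
$\sim$, we call $(n,i)$ \emph{hidden} if a dlist of length $n$ is related to the
result of replacing its $i$-th entry by a fresh atom. By equivariance this
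depends neither on the dlist nor on the fresh atom.

\begin{lem}\label{hidden}
The following hold for every mode.\\
(i) If $\as\sim\bs$ and $a_i$ does not occur in $\bs$, then $(|\as|,i)$ is
hidden.\\
(ii) If $\as\sim\bs$ and $a_i=b_j$, then $(|\as|,i)$ is hidden if and only if
$(|\bs|,j)$ is.\\
(iii) If $(n,i)$ is hidden, then so are $(n+1,i)$ and $(n+1,i+1)$.\\
(iv) Two dlists of the same length that differ only at hidden positions are
related.
\end{lem}

\begin{proof}
For $c$ fresh for both lists we have $(a_i\;c)\act\as\sim(a_i\;c)\act\bs$. In
(i) the right-hand side is $\bs$, which is related to $\as$. In (ii) it follows
that the left-hand side is related to $\as$ exactly when the right-hand side is
related to $\bs$. Part (iii) is padding. For (iv), choose a separate fresh atom
for each hidden position and insert these atoms one at a time into both lists.
The results are equal.
\end{proof}

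For the rest of this section $\sim$ is $\gen{E}$ and $\Std(E)=\Len(l,r,p)$.

\begin{lem}\label{middle}
If $n\geq3k$ and $l<i\leq n-r$, then $(n,i)$ is hidden.
\end{lem}

\begin{proof}
We refer to the parts of Lemma~\ref{hidden}. By (i), an unbalanced law provides
a hidden $(n_0,i_0)$ with $1\leq i_0\leq n_0\leq k$. By (iii), for all $n\geq3k$,
\begin{equation}\label{centre}
(n,i)\text{ is hidden whenever }k\leq i\leq n-k+1.
\end{equation}
It remains to treat $l<i<k$. The positions with $n-k+1<i\leq n-r$ then follow
by reversing all lists.

Take a non-trivial law in $E$ whose sides $\as$ and $\bs$ have a longest common
prefix of length $l$. Name the sides so that $\delta=|\bs|-|\as|\geq0$. Then
$|\bs|>l$. If one side has an $(l+1)$-st entry that is missing from the other
side, then $(n_1,l+1)$ is hidden for some $n_1\leq k$, and (iii) finishes the
proof.

Otherwise $b_{l+1}$ occurs in $\as$, so $|\as|>l$, and $a_{l+1}$ occurs in
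$\bs$. Thus $a_{l+1}=b_{l+1+t}$ for some $t$ with $1\leq t<k$. Given $n\geq3k$
and $l<i<k$, pad the law with $i-l-1$ atoms on the left, and with enough atoms
on the right to bring $\as$ to length $n$. By (ii), $(n,i)$ is hidden if
$(n+\delta,i+t)$ is. We conclude by downward induction on $i$, for all
$n\geq3k$ at once. If $i+t<k$, the induction hypothesis applies. If not, then
$k\leq i+t\leq2k-2\leq n+\delta-k+1$, and \eqref{centre} applies.
\end{proof}

Now suppose $\as$ and $\bs$ have lengths at least $3k$ and are related by
$\Len(l,r,p)$. Let $\delta_1,\dots,\delta_q$ be the absolute values of the length
differences in $E$. A step can lengthen any dlist of length at least $k$ by any
$\delta_j$, and by \eqref{sound} it preserves the $(l,r)$-ends. Write
$|\bs|-|\as|=\sum z_j\delta_j$ with integers $z_j$. We lengthen $\as$ according
to the positive coefficients and $\bs$ according to the negative ones. The
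results have the same length and the same $(l,r)$-ends, so they are related by
Lemmas \ref{middle} and \ref{hidden}(iv). This completes the proof of
Theorem~\ref{main}.

\section{Establishing the Classification}

A mode is itself a set of laws, so $\Std(\sim)$ is defined for every mode
$\sim$. We can now remove the bound on the length of the laws.

\begin{thm}[Classification]\label{classification}
Every mode $\sim$ agrees on long lists with exactly one standard mode, namely
$\Std(\sim)$, and is contained in it. Standard modes from different families,
or with different parameters, do not agree on long lists.
\end{thm}

\begin{proof}
The presence of a non-trivial or unbalanced law, and the minima $l$ and $r$, are
each witnessed by a single law. The greatest common divisor $p$ or $d$ is
attained by finitely many laws, and finitely many more span the code $C$. Hence
$\sim$ has a finite subset $E$ with $\Std(E)=\Std(\sim)$. We have
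$\gen{E}\subseteq{\sim}\subseteq\Std(E)$, and by Theorem~\ref{main} all three
agree on long lists.

For uniqueness, apply the definition of $\Std$ to those laws of a standard mode
whose sides both have length at least $N$. We claim that, for every $N$, this
returns the original family and parameters. For equality this is clear. For
large $n$, the mode $\Len(l,r,p)$ contains an unbalanced law with sides of
lengths $n$ and $n+p$ that share only their $(l,r)$-ends. The mode
$\Code(l,r,d,C)$ contains the $3$-cycles $(i\;\;i+d\;\;i+2d)$ for
$l<i\leq n-r-2d$, which yield $l$, $r$ and $d$. It also realises every word of
$C$, using at most one transposition in each track.
\end{proof}

\noindent
The restriction to long lists cannot be avoided. If $G$ is any permutation group
on $\{1,\dots,k\}$, then the laws with permutations in $G$ generate a mode whose
group at length $k$ is exactly $G$.

Different modes can have the same alpha-equivalence, since a vacuous binder can
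be renamed freely. Among the standard modes this happens in just one way.

\begin{cor}
The modes $\Len(l,r,0)$ and $\Code(l,r,1,\FF)$ have the same alpha-equivalence.
Any other two distinct standard modes have alpha-equivalences that differ on
arbitrarily long lists of binders, with lists of atoms as bodies.
\end{cor}

\begin{proof}
We compare the admitted triples. The second of the two modes is contained in
the first. The correspondence between equal entries in a law of $\Len(l,r,0)$
is the identity on the ends, so it extends to a permutation that fixes the
ends. Hence both admit the same triples.

In general, the admitted triples in which $g$ is a total bijection determine the
balanced laws of a mode, and those with empty $g$ determine which lengths it
relates. The balanced laws of $\Len(l,r,p)$ form $\Code(l,r,1,\FF)$. The second
claim therefore follows from the uniqueness in Theorem~\ref{classification}.
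\end{proof}

\begin{cor}[Finite Specifications]\label{finite}
Every mode is generated by finitely many laws. In particular, there are only
countably many modes.
\end{cor}

\begin{proof}
Take $E$ as in the proof of Theorem~\ref{classification}, and $N\geq l+r$ such
that $\gen{E}$, $\sim$ and $\Std(\sim)$ agree from $N$ on. Put $p=0$ if
$\Std(\sim)$ is not of the form $\Len(l,r,p)$. Up to renaming, $\sim$ has
finitely many laws of length at most $N+p$, and we add them to $E$. The only
laws not yet accounted for have sides with $|\as|<N$ and $|\bs|>N+p$. In that
case $p>0$. Choose $\cs$ with the same $(l,r)$-ends as $\bs$, with
$N\leq|\cs|<N+p$ and with $|\cs|\equiv|\bs|\pmod p$. Then $(\cs,\bs)$ is in
$\gen{E}$, and $(\as,\cs)$ is a renaming of an added law.
\end{proof}

For a natural class of modes there are no exceptions on short lists. Call a mode
\emph{cancellative} if it contains a law whenever it contains a padding of it.
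The three modes in \eqref{three} have this property.

\begin{cor}
The cancellative modes are exactly equality, the modes $\Len(0,0,p)$ and the
modes $\Code(0,0,d,C)$.
\end{cor}

\begin{proof}
These modes are cancellative by their definitions. Let $\sim$ be cancellative
and different from equality, and let $S$ be $\Std(\sim)$ with $l$ and $r$
replaced by $0$. Then ${\sim}\subseteq S$. A law of $S$ that is padded with
enough atoms on both sides lies in $\Std(\sim)$ and is long, so it lies in
$\sim$. Cancelling the padding gives $S\subseteq{\sim}$.
\end{proof}

The three modes of \cite{UK} are singled out by a further property: they are
the only modes whose laws remain valid when an atom is deleted wherever it
occurs. This is the folklore description of linear monoid identities. Deleting
atoms from an unbalanced law leaves $[a]\sim[\,]$, which generates
\textit{set+}. Deleting atoms from a non-trivial balanced law leaves
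$[a,b]\sim[b,a]$, which generates all balanced laws.

\section{Deciding Alpha-Equivalence}

By Corollary~\ref{finite}, a user could declare any mode by listing finitely
many laws. We show next that such declarations can be processed efficiently.
This includes the short lists, on which the mode need not be standard.

\begin{lem}\label{decide}
Given a finite set $E$ of laws and a triple $(m,n,g)$, with $m$ and $n$ in
unary, one can decide in polynomial time whether $\gen{E}$ admits the triple.
\end{lem}

\begin{proof}
Let $k$ be the greatest length of a law in $E$ and let $B=\max(m,n,4k)$. Let $L$
contain, up to renaming, all steps of length at most $B$. If
$\Std(E)=\Len(l,r,p)$, we add for any two lengths in $\{3k,\dots,B\}$ that are
congruent modulo $p$ a law with sides of these lengths that share only their
$(l,r)$-ends. The set $L$ can be computed in polynomial time, and
$L\subseteq\gen{E}$ by Theorem~\ref{main}.

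Any two related dlists of length at most $B$ are connected by renamings of laws
in $L$. To see this, consider a part of a chain of steps that leaves this range
of lengths and then returns. A step changes the length by at most $k$, so this
part starts and finishes with lengths in $\{3k,\dots,B\}$. By \eqref{sound} we
can replace it by two of the added laws, passing through a list with the same
ends and a fresh middle.

Form a graph on the pairs $(j,i)$ with $1\leq i\leq j\leq B$. Join two pairs if
a law in $L$ has the same atom at these lengths and positions of its two sides.
Mark a pair if a law in $L$ has there an atom that is missing from its other
side. A pair connected to a marked pair is hidden, by parts (i) and (ii) of
Lemma~\ref{hidden}. An atom at any other pair survives every chain of laws from
$L$, so such a pair is not hidden. We can therefore compute the set $V_j$ of
positions that are not hidden at length $j$.

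A law in $L$ with sides of lengths $j$ and $j'$ induces a bijection
$V_j\to V_{j'}$. Let $\Gamma(j,j')$ be the set of bijections obtained by
composing these and their inverses along sequences of laws that lead from length
$j$ to length $j'$. For dlists of lengths $m$ and $n$ we have
\[
(\as,\bs)\in\gen{E}
\quad\text{if and only if}\quad
\text{some }h\in\Gamma(m,n)\text{ has }a_i=b_{h(i)}\text{ for all }i\in V_m.
\]
From left to right we follow a chain. From right to left we apply to $\as$ the
laws that make up $h$, and obtain a list that differs from $\bs$ only at hidden
positions. Lemma~\ref{hidden}(iv) then applies.

It follows that $(m,n,g)$ is admitted exactly when $g\cup h$ is a partial
injection for some $h\in\Gamma(m,n)$. This means that $g$ sends hidden positions
to hidden positions and that $h$ extends the restriction of $g$ to $V_m$. The set
$\Gamma(m,n)$ is empty or of the form $h_0\,\Gamma(m,m)$. Consider the graph
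with the lengths as vertices and the laws of $L$ as edges, and choose a spanning
tree of the component of $m$. The tree provides $h_0$, and the closed paths from
$m$ that use one further edge provide generators for the group $\Gamma(m,m)$.
Proposition~\ref{sims} finishes the proof.
\end{proof}

Consider now raw terms with ordered arguments and nested binders
\[
t\;::=\;a\;\mid\;f(t_1,\dots,t_q)\;\mid\;\Bind\;\as\;t
\]
where $\as$ is a dlist and $\fa(\Bind\;\as\;t)=\fa t-\set\as$. Following
\cite[Section 5]{UK}, their alpha-equivalence $\approx$ is equality on atoms,
is componentwise for each $f$, and relates $\Bind\;\as\;t$ to $\Bind\;\bs\;t'$
if $(\as,t)\approx_\sim^{\approx,\fa}(\bs,t')$.

\begin{thm}\label{ptime}
Given a finite set $E$ of laws and two raw terms, one can decide in polynomial
time whether the terms are alpha-equivalent for the mode $\gen{E}$.
\end{thm}

\begin{proof}
Let $\occ t$ be the list of the free atom occurrences of $t$, from left to right.
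By induction on the size of terms, with the witnesses used in
Lemma~\ref{support}, $\approx$ is an equivariant equivalence relation. Two
further facts follow by induction. First, $t\approx\pi\act t$ if $\pi$ fixes all
atoms in $\fa t$; for $\Bind$ the witness is $\pi$ itself. Second, $t\approx t'$
implies $\occ t=\occ t'$; for $\Bind$ the witness fixes the free atoms and sends
the bound ones to bound ones.

The only interesting case of the algorithm compares $\Bind\;\as\;t$ with
$\Bind\;\bs\;t'$. Choose a $\pi_0$ with $\pi_0\act\occ t=\occ t'$ that moves
only atoms of these two lists, and reject if there is none. By the second fact,
every witness agrees with $\pi_0$ on $\fa t$. By the first fact, conditions
\textit{(i)}--\textit{(iii)} hold either for all permutations that agree with
$\pi_0$ on $\fa t$ or for none. We test them for $\pi_0$, which needs one
recursive call. If they hold, $\pi_0$ defines a partial injection $g$ between
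the positions of the non-vacuous binders. By Lemma~\ref{admits}, with
$F=\fa t-\set\as$, it remains to test whether $(|\as|,|\bs|,g)$ is admitted.
This is done by Lemma~\ref{decide}. Each pair of corresponding subterms is
visited at most once.
\end{proof}

\section{Freshness Conditions, Sorts and Repetitions}\label{sec:limits}

Condition \textit{(iv)} does not look at the body. One can instead read laws in
the manner of nominal equational logic \cite{CloustonPitts,GabbayMathijssen},
where an axiom may require some atoms to be fresh for the body.

\begin{defi}[Guarded Reading]
For a set $E$ of laws, $\simeq_E$ is the least equivalence relation on pairs
that contains the alpha-equivalence of the mode \textit{list}, and that relates
$(\as,x)$ to $(\bs,x)$ whenever $(\as,\bs)$ is a step of $E$ and all atoms
occurring in only one of $\as$ and $\bs$ are fresh for $x$.
\end{defi}

\noindent
Read in this way, the law $([a],[\,])$ discards vacuous binders but preserves
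the order of the others. No mode does this: by Theorem~\ref{classification}, a
mode that relates lists of different lengths permits every reordering in the
middle of a long list.

A \emph{mask} is a list of distinct atoms and any number of wildcards $\wild$.
We obtain $\mask(\as,x)$ from $\as$ by turning the atoms that are fresh for $x$
into wildcards. For masks we write $u\leftrightarrow v$ if there are a step
$(\as,\bs)$ of $E$ and a set $S\subseteq\set\as\cap\set\bs$ such that $u$ and
$v$ result from $\as$ and $\bs$ by turning all atoms outside $S$ into wildcards.

\begin{lem}\label{masks}
We have $(\as,x)\simeq_E(\bs,y)$ if and only if some $\pi$ satisfies conditions
(i)--(iii) of Definition~\ref{alpha}, for equality and $\supp$, together with
$\pi\act\mask(\as,x)\leftrightarrow^*\mask(\bs,y)$.
\end{lem}

\begin{proof}
As in Lemma~\ref{support}, the right-hand side is an equivalence relation, and
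it contains both kinds of generating pairs. Conversely, $(\as,x)$ is
alpha-equivalent to $(\pi\act\as,y)$ in the mode \textit{list}. The same is true
of any two pairs with body $y$ and equal masks. All masks in the chain have the
same set $S\subseteq\supp y$ of atoms. For each link $u\leftrightarrow v$ we can
rename the atoms outside $S$ in the underlying step to be fresh for $y$. This
gives a generating pair with body $y$ and masks $u$ and $v$.
\end{proof}

\noindent
On masks without wildcards, $\leftrightarrow^*$ is a mode all of whose laws are
balanced. So Theorem~\ref{classification} still describes every guarded reading
on long abstractions \emph{without} vacuous binders. With vacuous binders the
situation is quite different.

\begin{thm}
Let the bodies be lists of atoms.\\
(i) Given a finite $E$ and two pairs, one can decide in polynomial space whether
they are related by $\simeq_E$.\\
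(ii) There is a fixed finite $E$ for which this problem is PSPACE-complete.\\
(iii) As $E$ ranges over all sets of laws, there are continuum many relations
$\simeq_E$.
\end{thm}

\begin{proof}
(i) The bodies determine $\pi$ on all atoms of the mask, so by
Lemma~\ref{masks} we have to decide $\leftrightarrow^*$ for two masks with, say,
$q$ atoms. Let $k$ bound the lengths of the laws. If no law changes the length,
a nondeterministic search needs only polynomial space.

Otherwise fix a law with sides of lengths $m<m'\leq k$. It allows us to replace
$m'$ consecutive wildcards by $m$ wildcards. Doing this as long as possible
gives a unique normal form $\nf u$, in which all runs of wildcards are shorter
than $k$. Every link has the form $u\,w\,v\leftrightarrow u\,w'\,v$, where $w$
and $w'$ come from the sides of a law. Then
\[
(\nf u)\,w\,(\nf v)\;\leftrightarrow\;(\nf u)\,w'\,(\nf v)
\]
is also a link. Its sides have the same normal forms as before and have length
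at most $(q+3)k$. Thus two masks are connected exactly when their normal forms
are connected through masks of at most this length. In both cases Savitch's
theorem \cite{Savitch} gives the claim.

(ii) There is a finite Thue system, with non-empty sides of equal length in each
rule, whose word problem is PSPACE-hard. We recall the argument, which is that
of Post \cite{Post}. Take a deterministic linear bounded automaton for a
PSPACE-complete language that clears its tape and moves to the left end before
accepting. Write its transitions as rules on words with one state symbol. Every
such word has at most one successor, and the accepting word has none. Hence an
initial word is connected to the accepting word, using the rules in both
directions, exactly when the automaton accepts.

Let the alphabet be $\{1,\dots,h\}$. We encode the letter $j$ by the block
\[
\wild\;\wild\;\bullet^{\,j}\;\wild\;\bullet^{\,h+1-j}.
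\]
For a word $w$ we obtain a mask $\widehat w$ by concatenating the blocks and
replacing the bullets, from left to right, by fixed distinct atoms
$c_1,c_2,\ldots$ For each rule $(u,v)$ we put into $E$ the law obtained from
$(\widehat u,\widehat v)$ by replacing every wildcard with a separate new atom.
The new atoms occur on one side only. So the side coming from $u$ can be applied
only to a factor of $\widehat w$ that has wildcards at least where $\widehat u$
has them. Two adjacent wildcards occur only at the start of a block, and hence
this factor consists of whole blocks. The third wildcard in each block then
forces the factor to spell $u$. Applying the law yields the encoding of $w$ with
this occurrence of $u$ replaced by $v$. The same holds with $u$ and $v$
exchanged, and every use of a rule can be imitated in this way. Therefore
$\widehat w\leftrightarrow^*\widehat{w'}$ if and only if $w$ and $w'$ are
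equivalent in the Thue system. By Lemma~\ref{masks} this is an instance of our
problem, with the list of the $c_i$ as both bodies.

(iii) For a set $A$ of positive integers, apply the same encoding to the rules
$(1\,2^n\,1,\;1\,3^n\,1)$ with $n\in A$. The words $1\,2^n\,1$ and $1\,3^n\,1$
are equivalent exactly when $n\in A$.
\end{proof}

Our other two assumptions are needed even for decidability. Here we return to
Definition~\ref{alpha}, without freshness conditions.

\begin{prop}
If there are two sorts of atoms, or if lists of binders may contain repeated
atoms, then some finite set of laws generates a mode whose alpha-equivalence is
undecidable.
\end{prop}

\begin{proof}
There is a finite Thue system with non-empty sides and an undecidable word
problem \cite{Post}, and by the usual coding of letters we may take its alphabet
to be $\{1,2\}$.

With two sorts, represent a word by any dlist that has this sequence of sorts.
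Take one law with disjoint sides for each rule, and for each sort a law
$([a],[b])$ with $a\neq b$ of that sort. For a body with empty support,
alpha-equivalence is then the word problem.

With repetitions, fix two atoms $a\neq b$ and encode the letters as $aaababb$
and $aaabbab$. The laws are the encoded rules. In an encoded word, three equal
atoms in a row occur only at the start of a block. So a renamed law applies only
at block boundaries, and only if the renaming fixes $a$ and $b$. With the body
$(a,b)$ on both sides, condition \textit{(iii)} forces $\pi$ to fix $a$ and $b$
as well. Again we obtain the word problem.
\end{proof}

\section{Related Work}

The starting point of this paper is the work of Urban and Kaliszyk \cite{UK},
who in turn credit Pitts for the ideas behind their definitions. The shape of
Definition~\ref{alpha}, the proof of Lemma~\ref{support} and the treatment of
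raw terms are taken from them. More general abstractions in nominal sets are
studied by Clouston \cite{Clouston} and Pitts \cite{Pitts}. Blanchette et al
\cite{BGPT} describe binders by functors, and Ott \cite{Ott} and C$\alpha$ml
\cite{Pottier} provide specification languages for them. These works construct
notions of binding and develop their theory. We know of no earlier attempt to
determine all the conditions that can stand in place of \textit{(iv)}.

The mathematically closest results concern permutation identities. Putcha and
Yaqub \cite{PutchaYaqub} proved that in a semigroup satisfying a non-trivial
permutation identity, adjacent factors commute when they are far enough from
both ends of a product. The fixed ends in our standard modes are the same
phenomenon. Berele, Danchev and Tenner \cite{BDT} showed that an identity of
length $k$ moving both its first and its last variable implies all permutation
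identities from length $2k-3$ on, and that this bound is sharp. In these results
a product may be substituted for a variable. An atom can only be renamed, so our
closure assumption is weaker: the permutation identities of any semigroup form a
mode, but the converse fails. Indeed, by the theorem of Putcha and Yaqub,
neither a modulus $d>1$ nor a parity constraint survives substitution. Atkinson
and Beals \cite{AtkinsonBeals} and Lehtonen \cite{Lehtonen} classify sequences
of permutation groups that are closed under deleting points, whereas ours are
closed under adding fixed points at the ends.

Particular balanced laws have been studied as sorting problems, for example
reversals of a fixed length by Chen and Skiena \cite{ChenSkiena}. Obtaining a
$3$-cycle from a permutation and one of its translates is a standard device. It
is used, for instance, by Cox \cite{Cox} for the second Houghton group, which
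acts on an infinite line. Theorem~\ref{main} treats arbitrary sets of laws on a
finite interval, and includes laws that change the length.

Theorem~\ref{ptime} relies on the arguments of term-constructors being ordered.
Schmidt-Schau{\ss}, Rau and Sabel \cite{SRS} showed that alpha-equivalence is as
hard as graph isomorphism once the assignments of a recursive let may be
permuted together with their right-hand sides. A mode only rearranges binders
and never moves subterms.

\section{Conclusion}

We have determined, up to their behaviour on short lists, all binding modes for
lists of distinct atoms of one sort. Apart from equality, a mode is described by
two numbers for its ends and by either a modulus or a binary cyclic code. For
cancellative modes the description holds at every length. Every mode can be
declared by finitely many laws, its abstractions have the expected support, and
its alpha-equivalence on raw terms is decidable in polynomial time. The proofs
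are on paper; we have not formalised them in Isabelle/HOL.

Two questions remain. We have not tried to find the best bound for unbalanced
laws, where $3k$ may be too generous. Also, guarded readings include both very
simple conventions, such as ordered binders with the vacuous ones discarded, and
PSPACE-complete ones. It would be useful to have a criterion on the laws that
tells the tractable cases apart.

\end{document}
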